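\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\Y}{\mathcal Y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Span}{\operatorname{span}}

\title{Recall Methods for Unknown Piecewise-Smooth Optimization:\\ Linear Convergence without a Full Bundle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex function-constrained problems made of $k$ unknown smooth pieces. Under quadratic growth, bundle methods converge linearly on this class provided they keep about $k$ cuts. We show that so much storage is unnecessary. A deterministic method that stores $O(\log^3k)$ vectors, and uses them only through linear combinations and inner products, finds an $\varepsilon$-solution in $k^{7/2+o(1)}\sqrt\kappa\log(2\kappa)\log(1/\varepsilon)$ oracle calls, where $\kappa$ is the condition number. The rate is independent of the dimension and needs no nondegeneracy. Instead of storing cuts, the method regenerates them by querying the oracle in a few subspaces of logarithmic dimension. We also find the exact price of a small bundle, in the same model, for projection onto a polyhedron with $k$ constraints whose constant terms are distinct. With $B$ vectors, $\Theta(k+[k-B]_+^2)$ calls are necessary and sufficient.
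\end{abstract}

\section{Introduction}

This paper concerns the convex program
\begin{equation}\label{eq:P}
f^*=\min_{x\in\R^n}f(x)\quad\text{subject to}\quad \G(x):=\max_{i\le m}g_i(x)\le0
\end{equation}
and its exact penalty function $\phi=f+\gamma[\G]_+$. A first-order oracle returns a value and one subgradient of $f$ or of $\G$. We seek an \emph{$\varepsilon$-solution}, that is, a point with $\max\{f(x)-f^*,\G(x)\}\le\varepsilon$. Unconstrained minimization is the case $\G\equiv-1$.

We work in the setting of Lin and Zhang~\cite{II}. The functions $f$ and $\G$ are piecewise smooth (PWS), with about $k$ unknown pieces in total, and $\phi$ has quadratic growth (QG). Their method converges at an accelerated linear rate and adapts to both the penalty and the growth modulus. One requirement remains: the bundle must hold as many cuts as there are pieces. Two things about this requirement are not understood.

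\paragraph{\underline{Global linear convergence is known only with a full bundle.}}
The analyses in~\cite{ZS,I,II,PBM} wait for two queries to land in the same piece, and they need the earlier cut to be present when this happens. They therefore store about $k$ vectors of length $n$. With fewer cuts, the available global guarantees are the sublinear ones for general nonsmooth functions~\cite{DG}. The most recent of these papers describes its condition as sufficient and makes no claim about necessity~\cite[Remark~4.1]{PBM}.

\paragraph{\underline{The price of a small bundle is unknown.}}
Experiments suggest a threshold. In one test of~\cite{II} with $50$ cuts, the number of oracle calls rises from $876$ to $9080$ when the number of active constraints goes from $20$ to $100$. It is unclear whether such a slowdown belongs to the method or to the problem.

\medskip
Both points lead to the same question.
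\begin{center}
\fbox{\parbox{0.82\textwidth}{\centering\itshape Can a first-order method converge linearly on every problem with $k$ unknown pieces while storing far fewer than $k$ vectors, and what does the saving cost?}}
\end{center}

Such a method exists. A cut is determined by the point at which the oracle produced it. Points are as expensive to store as cuts, unless many of them lie in one low-dimensional subspace. We show that this can always be arranged. Our results are the following.
\begin{enumerate}
\item \textbf{Linear convergence with polylogarithmically many vectors.}
Theorem~\ref{thm:main} replaces the requirement of $k$ stored vectors by $O(\log^3k)$. Convergence remains global and linear, and the dependence on $\kappa$ remains optimal up to a logarithm. The cost is a larger power of $k$. Table~\ref{tab} gives a comparison.
\item \textbf{A compression procedure for bundles.}
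Section~\ref{sec:store} shows how to merge many cuts into a \emph{block} that occupies $O(\log k)$ vectors. The block does not reproduce the old cuts. It yields substitutes that are almost as independent, and this suffices.
\item \textbf{An exact tradeoff between storage and oracle calls.}
For projection onto a polyhedron with distinct constant terms, Theorem~\ref{thm:trade} gives matching bounds $\Theta(k+[k-B]_+^2)$. Thus a slowdown below $B=k$ is unavoidable for methods of this kind. Up to a constant factor, half a bundle is worth no more than a constant number of vectors.
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Global guarantees under PWS and QG, up to constants. Here $M$ is a Lipschitz constant, and each paper has its own version of the condition number $\kappa$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Method & Stored vectors & Oracle calls\\
\midrule
Two-cut proximal bundle~\cite{DG} & $1$ & $M^2/(\mu\varepsilon)$\\
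Bundle-level~\cite{ZS} & $k$ & $k^2\kappa\log(1/\varepsilon)$\\
APEX, Penalty APEX, APBM~\cite{I,II,PBM} & $k$ & $k\sqrt\kappa\log(1/\varepsilon)$\\
Algorithm~\ref{alg:outer} & $\log^3k$ & $k^{7/2+o(1)}\sqrt\kappa\log(2\kappa)\log(1/\varepsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Methods for piecewise-smooth problems.}
The PWS class and the repeated-piece argument come from Zhang and Sra~\cite{ZS}. Keeping separate models for $f$ and $\G$, so that their numbers of pieces add, comes from~\cite{II}. We use both ideas. Aggregation~\cite{Kiwiel} and restricted-memory level methods~\cite{BN} bound the bundle size and have sublinear guarantees. Survey descent~\cite{HL} keeps one point per piece and is local. Normal tangent descent~\cite{DJ} needs few vectors and is nearly linearly convergent, but only locally and under regularity assumptions on an active manifold.

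\paragraph{Memory in convex optimization.}
Woodworth and Srebro~\cite{WS} asked how memory trades against oracle calls. Lower bounds for memory measured in bits, as functions of the dimension, appear in~\cite{MSSV,BZJ,CP,MNS}, and for feasibility problems in~\cite{Bl,YB}. Our model counts vectors and has no dimension in it. Our hard instance follows the wall-and-chain design of Marsden et al.~\cite{MSSV}. The closest precursor of our upper bound is a remark of Blanchard~\cite[Section~3.1]{Bl}. He notes, as an obstacle to lower bounds, that a low-dimensional random section of a cube meets all its facets, and that queries near a vertex reveal the old gradients again. We develop this effect into an algorithm for arbitrary, degenerate and curved pieces.

\paragraph{Tools.}
The merge step combines a regularized optimal design~\cite{KW}, Dvoretzky--Rogers selection~\cite{DR} and a Johnson--Lindenstrauss sketch~\cite{JL}. Merges are scheduled as in the logarithmic method of Bentley and Saxe~\cite{BS}. The outer loop is an inexact accelerated proximal point method~\cite{Guler,LMH}.

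\subsection{Outline}
Section~\ref{sec:prelim} fixes the assumptions and the model. Section~\ref{sec:store} constructs blocks, and Section~\ref{sec:descent} uses them to find a descent step or a certificate. Section~\ref{sec:restart} proves the main theorem. Section~\ref{sec:trade} proves the tradeoff.

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $P_S$ for the orthogonal projection onto $S$, $e_i$ for coordinate vectors, and $[t]_+=\max\{t,0\}$. The term $o(1)$ depends only on $k$ and tends to zero as $k\to\infty$.

\section{Preliminaries}\label{sec:prelim}

\begin{defn}[Piecewise smoothness~\cite{ZS}]
A convex function $F:\R^n\to\R$ with subgradient oracle $F'$ is \emph{$(k,L)$-PWS} if $\R^n$ can be covered by $k$ sets such that
\[
F(x)\le F(y)+\ip{F'(y)}{x-y}+\tfrac L2\|x-y\|^2
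\]
whenever $x$ and $y$ belong to the same set.
\end{defn}

The sets are arbitrary. As the notation indicates, the oracle is a function, so a repeated query receives the same answer.

\begin{assumption}\label{as:pws}
The function $f$ is $(k_f,L_f)$-PWS and $\G$ is $(k_\G,L_\G)$-PWS.
\end{assumption}

\begin{assumption}\label{as:qg}
Problem~\eqref{eq:P} has a nonempty solution set $X^*$ and a Lagrange multiplier $\lambda^*$. The penalty satisfies $\gamma\ge\max\{2,2\|\lambda^*\|_1\}$, and $\phi(x)-f^*\ge\frac\mu2\dist^2(x,X^*)$ for all $x$, with $\mu>0$.
\end{assumption}

Since $\phi$ increases with $\gamma$, the growth condition follows from the one in~\cite{II}. The function $\gamma[\G]_+$ is $(k_\G+1,\gamma L_\G)$-PWS, if we use the zero subgradient on the additional piece $\{\G\le0\}$. We put
\[
k=k_f+k_\G+1,\qquad L=\max\{L_f,\gamma L_\G,\mu\},\qquad \kappa=L/\mu .
\]
Duality gives $f(x)-f^*\ge-\|\lambda^*\|_1[\G(x)]_+$, and so $\phi(x)-f^*\ge[\G(x)]_+$. Hence every $x$ with $\phi(x)-f^*\le\varepsilon$ is an $\varepsilon$-solution.

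\begin{defn}[Register method]\label{def:reg}
A \emph{$B$-register method} holds $B$ vectors, initially zero. It may overwrite a register by a linear combination of registers, compute the inner product of two registers, or query the oracle at a register and write the subgradient into a register. It may store real scalars and compute with them freely. Its output is a register.
\end{defn}

This is the usual linear-span model with a limit on storage, and with the starting point translated to the origin. A bundle method on $\R^n$ with $B$ cuts uses $B+O(1)$ registers. Scalars cannot stand in for a lost vector, because a method can only combine the vectors it holds. As in~\cite{I,II}, arithmetic is exact and auxiliary problems are solved exactly.

\section{Storing a bundle in the oracle}\label{sec:store}

This section and the next work in one small ball, rescaled so that curvature causes an error of at most $1$.

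\begin{defn}[Flat pair]
Let $\psi_1,\psi_2:\R^n\to\R$ be convex with $\psi_r(0)=0$. A \emph{site} is a pair $(r,u)$ with \emph{type} $r\in\{1,2\}$ and $\|u\|\le1$. We call $(\psi_1,\psi_2)$ \emph{$k$-flat} if the sites can be partitioned into at most $k$ \emph{cells}, each of a single type, so that
\begin{equation}\label{eq:flat}
\psi_r(v)\le\psi_r(u)+\ip{\psi_r'(u)}{v-u}+1
\end{equation}
whenever $(r,u)$ and $(r,v)$ lie in the same cell.
\end{defn}

Fix a $k$-flat pair with $k\ge3$. The cut at $(r,u)$ is $v\mapsto\ip{\psi_r'(u)}v-b$, where $b=\ip{\psi'_r(u)}u-\psi_r(u)\ge0$. The \emph{atom} of the site is the normalized slope
\[
a=\psi_r'(u)/(2+b).
\]
To \emph{test} a vector $v$ with $\|v\|\le1$ is to evaluate $\psi_1$ and $\psi_2$ at $\pm v$. The test \emph{passes} if all four values are at most $2$. Otherwise it \emph{fails} and yields the atom of a site $(r,\pm v)$ at which the value exceeds $2$. The test is \emph{safe} for a list $\Y$ of atoms if $|\ip yv|\le\frac12$ for all $y\in\Y$.

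\begin{lem}\label{lem:atom}
Let $a$ be the atom of a site $(r,u)$.
\begin{enumerate}
\item[(i)] If $\ip av>1$, then $\psi_r(v)>2$. In particular, if the test of $v$ passes, then $|\ip{a'}v|\le1$ for every atom $a'$.
\item[(ii)] If $\psi_r(u)>2$, then $\ip au>1$.
\item[(iii)] If each test in a sequence is safe for the atoms yielded by the earlier failures, then at most $k$ tests fail.
\item[(iv)] All atoms lie within distance $1$ of one subspace $V$ with $\dim V\le k$.
\end{enumerate}
\end{lem}

The proofs for this section are in Subsection~\ref{sub:store}. Let $C$ be a sufficiently large absolute constant, and set
\begin{equation}\label{eq:par}
h=\lceil C\ln k\rceil,\qquad q=\Big\lfloor\frac{h}{2^{13}\log_2h}\Big\rfloor\ge2,\qquad J=\lfloor\log_qk\rfloor,\qquad \beta_j=\frac{100^{\,j-J}}{50\sqrt k}.
\end{equation}
Since $\ln q=(1-o(1))\ln h$ and $q\to\infty$,
\begin{equation}\label{eq:asym}
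h^{J+2}=k^{1+o(1)},\qquad 1/\beta_0=k^{1/2+o(1)}.
\end{equation}

A \emph{block} is a list of sites whose points lie in the span of at most $h$ stored vectors. For each site we keep its type and its coefficients, so one oracle call recalls its atom. Blocks are kept on a stack. Let $S$ be the span of all atoms on the stack; we maintain their Gram matrix. A \emph{pass} recalls these atoms one at a time. One pass forms a prescribed vector of $S$. One pass also gives the inner products of a register with all the atoms, and hence the coordinates of its projection onto any given subspace of $S$. Vectors in $S$ can therefore be treated as lists of scalars.

\begin{defn}[Valid block]
A block is \emph{valid at level $j\le J$} if it has $q^j$ sites and there is a matrix $W\in\R^{n\times q^j}$ such that:
\begin{enumerate}
\item[(V1)] the columns of $W$ have norm at most $\beta_j$ and are orthogonal to the atoms of all lower blocks on the stack;
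\item[(V2)] $\|W^\top a\|\le h$ for every atom $a$ of every site, seen or unseen;
\item[(V3)] $|\det(A^\top W)|\ge1$, where the columns of $A$ are the atoms of the block.
\end{enumerate}
\end{defn}

The \emph{witness} $W$ is not stored. The stack will hold at most $h$ blocks of each level, so a pass costs at most $2hk$ calls. Algorithm~\ref{alg:insert} creates blocks of level $0$, and Algorithm~\ref{alg:merge} turns $h$ blocks of level $j$ into one of level $j+1$.

\begin{algorithm}[ht]
\caption{Insert}\label{alg:insert}
\begin{algorithmic}[1]
\Require a site whose atom $a$ satisfies $\dist(a,S)>1/\beta_0$
\State $w\gets P_{S^\perp}a/\|P_{S^\perp}a\|^2$
\While{the test of $w/2$ fails}
\State let $a$ be the atom it yields, and set $w\gets w/\ip aw$
\EndWhile
\State push the block consisting of the site of $a$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Merge}\label{alg:merge}
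\begin{algorithmic}[1]
\Require the top $h$ blocks are valid at level $j$
\State Let $\Y$ be the list of their atoms and $S'$ the span of the atoms below them. Fix $E=P_{S'^\perp}\Span\Y$, $\sigma=1/(32\beta_j^2)$ and $p=2^{10}q^{j+1}$. For $y\in\Y$, keep only its type and the coordinates of $\bar y=P_Ey$.
\State\label{ln:design} Choose $\omega\ge0$ to maximize $\ln\det H-\sum_{y\in\Y}\omega_y$, where $H=\sigma I+\sum_{y\in\Y}\omega_y\bar y\bar y^\top$ acts on $E$.
\State\label{ln:DR} Choose $z_1,\dots,z_p\in E$ and $y_1,\dots,y_p\in\Y$ with $\ip{y_i}{z_i}\ge\frac12$, such that $Z=(z_1,\dots,z_p)$ satisfies $Z^\top HZ=I$.
\State\label{ln:JL} Choose $\Pi\in\{\pm h^{-1/2}\}^{p\times h}$ and an orthonormal basis $o_1,\dots,o_p$ of $\R^p$ such that, with $v_i=Z\Pi\Pi^\top e_i$, all $i\le p$ and $y\in\Y$ satisfy $|\ip y{v_i-z_i}|\le\frac1{16}$ and $|\ip y{Zo_i}|\le\frac h{32\sqrt p}$.
\State\label{ln:t1} For each $i$, test $8(v_i-z_i)$ and $16\sqrt p\,Zo_i/h$.
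\State\label{ln:t2} For each $i$, let $a_i$ be the atom of $(r_i,4v_i)$, where $r_i$ is the type of $y_i$. Put $t_i=Z^\top a_i$ and test $Zt_i/(2\|t_i\|)$.
\Statex \emph{As soon as a test fails, append the atom it yields to $\Y$ and return to Line~\ref{ln:design}.}
\State\label{ln:sel} Select $q^{j+1}$ indices in turn, so that each selected $t_i$ is at distance at least $\frac1{16}$ from the span of those selected before it.
\State Replace the top $h$ blocks by the block of selected sites $(r_i,4v_i)$, storing the $h$ columns of $Z\Pi$.
\end{algorithmic}
\end{algorithm}

The idea of Merge is as follows. Lines~\ref{ln:design} and~\ref{ln:DR} find many directions $z_i$, each of which exposes an atom, while no known atom correlates with many of them. This allows the $z_i$ to be replaced by vectors $v_i$ from one $h$-dimensional subspace, with little change visible to the known atoms. An unknown piece may spoil the replacement, but then a test fails, which happens at most $k$ times. The next lemma shows that enough directions exist.

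\begin{lem}\label{lem:design}
Whenever Line~\ref{ln:design} is executed, $d:=\sum_y\omega_y$ satisfies $2p\le d\le2k$. In particular, the stack never has $h$ valid blocks of level $J$ on top.
\end{lem}

\begin{prop}\label{prop:store}
Insert pushes a valid block of level $0$, using $O(hk)$ oracle calls. Merge is well defined and produces a valid block of level $j+1\le J$, using $O(q^{j+1}hk^2)$ oracle calls. Each needs at most $h+O(1)$ working registers.
\end{prop}

\subsection{Detailed proofs}\label{sub:store}

\begin{proof}[Proof of Lemma~\ref{lem:atom}]
Convexity gives $\psi_r(v)\ge(2+b)\ip av-b$, with equality at $v=u$. This proves (i) and (ii). By~\eqref{eq:flat}, if $(r,v)$ is in the cell of $(r,u)$ and $\ip av\le\frac12$, then
\begin{equation}\label{eq:cell}
\psi_r(v)\le(2+b)\ip av-b+1\le2 .
\end{equation}
So the failures in (iii) occur in distinct cells. For (iv), choose one site in each cell and let $V$ be the span of their atoms. By~\eqref{eq:cell}, every unit vector in $V^\perp$ passes its test. Hence $\|P_{V^\perp}a\|\le1$ by (i).
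\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
The objective in Line~\ref{ln:design} is concave and tends to $-\infty$ as $\|\omega\|\to\infty$, so a maximizer exists. Its optimality conditions are
\begin{equation}\label{eq:kkt}
\bar y^\top H^{-1}\bar y\le1\quad(y\in\Y),\qquad\text{with equality if }\omega_y>0.
\end{equation}
It follows that $d=\tr(I-\sigma H^{-1})$. Also, $\beta_j\le1/(50\sqrt k)$ gives $\sigma\ge64k$.

\emph{Upper bound.} Let $V'=P_EV$, with $V$ from Lemma~\ref{lem:atom}(iv). Each $\bar y$ is within distance $1$ of $V'$. We have both $I-\sigma H^{-1}\preceq I$ and $I-\sigma H^{-1}\preceq\sigma^{-1}\sum_y\omega_y\bar y\bar y^\top$. Use the first bound for the trace over $V'$, and the second for the trace over its complement in $E$. This gives $d\le k+d/\sigma$, so $d\le2k$.

\emph{Lower bound.} Let $M=hq^j$. Let $A$ and $W$ collect the $M$ atoms and the $M$ witness columns of the top $h$ blocks, and put $T=A^\top W$. By (V1), $T$ is block triangular, so $|\det T|\ge1$ by (V3). By (V2), each row of $T$ has norm at most $h^{3/2}$, so $\|T\|_*\le Mh^{3/2}$. The columns of $A-P_EA$ lie in $S'$, and those of $W$ are orthogonal to $S'$. Hence $T=A^\top P_EW$.

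Let $F\subseteq E$ be spanned by the eigenvectors of $H$ with eigenvalue greater than $2\sigma$, and let $\nu=\dim F\le M$. Each such eigenvalue contributes at least $\frac12$ to $d$, so $\nu\le2d$. The columns of $A$ belong to $\Y$. By~\eqref{eq:kkt}, each of them has a component of squared norm at most $2\sigma$ in $E\cap F^\perp$. Thus $T=A^\top P_FW+T_2$, where
\[
\|T_2\|_*\le\|P_{E\cap F^\perp}A\|_F\,\|W\|_F\le\sqrt{2\sigma M}\cdot\sqrt M\beta_j=M/4 .
\]
Let $s_1\ge\dots\ge s_M$ be the singular values of $T$. Since $T-T_2$ has rank at most $\nu$, Weyl's inequality gives $\sum_{i>\nu}s_i\le M/4$. The $M$ numbers $s_i/h^{3/2}$ $(i\le\nu)$ and $4s_i$ $(i>\nu)$ therefore sum to at most $2M$. By the arithmetic--geometric mean inequality,
\[
h^{-3\nu/2}\,4^{M-\nu}\,|\det T|\le2^M .
\]
Hence $2^M\le(4h^{3/2})^\nu\le h^{2\nu}$, because $h\ge16$. We conclude that
\[
d\ge\frac\nu2\ge\frac{hq^j}{4\log_2h}\ge2^{11}q^{j+1}=2p .
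\]
For $j=J$ the two bounds contradict $q^{J+1}>k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:store}]
\emph{Insert.} Initially $w\perp S$, $\|w\|<\beta_0$ and $\ip aw=1$. After a failure, $|\ip aw|>2$ by Lemma~\ref{lem:atom}(ii). So rescaling shortens $w$ and restores these three properties. All atoms met so far then satisfy $|\ip yw|\le1$, which makes the next test safe. Hence there are at most $k$ failures. After the passing test, $|\ip{a'}w|\le2\le h$ for every atom $a'$, so $W=w$ is a witness. Forming $w$ and updating the Gram matrix take $O(1)$ passes.

\emph{Merge: Line~\ref{ln:DR} can be carried out.} Put $\tilde y=H^{-1/2}\bar y$. The operator $\sum_y\omega_y\tilde y\tilde y^\top=I-\sigma H^{-1}$ is at most $I$ and has trace $d$. Suppose orthonormal vectors $\tilde z_1,\dots,\tilde z_{i-1}\in E$ have been chosen, where $i\le p\le d/2$. Let $Q$ project onto their complement in $E$. Then $\sum_y\omega_y\|Q\tilde y\|^2\ge d-(i-1)\ge d/2$, so some $y_i$ has $\|Q\tilde y_i\|^2\ge\frac12$. Take $\tilde z_i=Q\tilde y_i/\|Q\tilde y_i\|$ and $z_i=H^{-1/2}\tilde z_i$. Then $\ip{y_i}{z_i}=\|Q\tilde y_i\|\ge\frac12$.

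The matrix $H^{1/2}Z$ has orthonormal columns. Together with~\eqref{eq:kkt} and $\sigma\ge64k\ge64p$, this gives
\begin{equation}\label{eq:Z}
\|Z^\top y\|\le1\quad(y\in\Y),\qquad \|Z\|\le\sigma^{-1/2}\le\frac1{8\sqrt p}.
\end{equation}

\emph{Line~\ref{ln:JL} can be carried out.} Suppose that at most $k$ tests have failed so far. Then $|\Y|\le hq^j+k\le2hk$. Draw the entries of $\Pi$ as independent signs. For $\zeta=Z^\top y$ we have
\[
\ip y{v_i-z_i}=\sum_{l\le h}\sum_{i'\ne i}\Pi_{il}\Pi_{i'l}\zeta_{i'} .
\]
Given row $i$, this is a sum of independent signs whose squared coefficients total at most $1/h$. By Hoeffding's inequality, its absolute value exceeds $\frac1{16}$ with probability at most $2e^{-h/512}$. For a uniformly random orthonormal basis, the spherical cap bound $\Pr(|\ip{o_i}\zeta|>t/\sqrt p)\le2e^{-t^2/2}$ applies with $t=h/32$. There are at most $2hk^2$ pairs $(i,y)$, so for large $C$ a union bound shows that a suitable choice exists. Finding it involves only scalars.

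\emph{The tests.} The entries of $\Pi\Pi^\top$ and of $\Pi\Pi^\top-I$ lie in $[-1,1]$. By~\eqref{eq:Z}, all tested vectors and all points $4v_i$ thus lie in the unit ball. The tests are safe for $\Y$, by Line~\ref{ln:JL} and~\eqref{eq:Z}. So at most $k$ of them fail, which justifies the supposition above.

Suppose the tests in Line~\ref{ln:t1} pass. Then every atom $a$ satisfies $|\ip a{v_i-z_i}|\le\frac18$ and $|\ip{Z^\top a}{o_i}|\le h/(16\sqrt p)$ for all $i$. In particular,
\begin{equation}\label{eq:all}
\|Z^\top a\|\le h/16\quad\text{for every atom }a.
\end{equation}
Since $\ip{y_i}{4v_i}\ge4(\frac12-\frac1{16})>1$, Lemma~\ref{lem:atom}(i) gives $\psi_{r_i}(4v_i)>2$. Part (ii) then gives $\ip{a_i}{v_i}>\frac14$. Therefore
\[
\ip{t_i}{e_i}=\ip{a_i}{z_i}>\tfrac18,
\]
and in particular $t_i\ne0$. If the tests in Line~\ref{ln:t2} pass as well, then $\|t_i\|\le2$ for all $i$.

\emph{Line~\ref{ln:sel} can be carried out.} Suppose no further index is eligible after $s$ have been selected, and let $P$ project onto the span of the selected $t_i$. Then
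\[
\frac p8<\sum_i\ip{t_i}{Pe_i}+\sum_i\ip{(I-P)t_i}{e_i}\le2\sqrt{ps}+\frac p{16}.
\]
So $s>p/2^{10}=q^{j+1}$.

\emph{Validity.} Apply Gram--Schmidt to the selected $t_i$ to obtain a matrix $O$ with orthonormal columns, and put $W=16ZO$. The columns of $W$ lie in $E\perp S'$ and have norm at most $16\sqrt{32}\,\beta_j\le\beta_{j+1}$. This is (V1). Property (V2) follows from~\eqref{eq:all}. For the new block, $A^\top W$ is triangular with diagonal entries at least $1$, which is (V3). Each point $4v_i=4(Z\Pi)\Pi^\top e_i$ is a combination of the stored columns.

\emph{Cost.} There are at most $k+1$ attempts, and each uses $O(p)$ passes. One more pass, with $h$ accumulators, forms $Z\Pi$. Updating the Gram matrix takes $O(p)$ passes. The total is $O(pk)$ passes, or $O(q^{j+1}hk^2)$ calls.
\end{proof}

\section{A descent step or a certificate}\label{sec:descent}

Let $\psi=\psi_1+\psi_2$. Algorithm~\ref{alg:descent} runs a cutting-plane method inside $S$, where a cut is a list of scalars. When an atom points too far out of $S$, the algorithm inserts a block and starts a new round. Within a round, the model $\hat\psi$ is the maximum of the recorded cuts of type $1$ plus the maximum of those of type $2$.

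\begin{algorithm}[ht]
\caption{Descent}\label{alg:descent}
\begin{algorithmic}[1]
\State Start with an empty stack.
\State\label{ln:round} Start a round: erase the recorded cuts and set $u=0$.
\State\label{ln:q} Query $\psi_1$ and $\psi_2$ at $u$. If $\psi(u)\le-1$, \textbf{return} $u$.
\If{the atom $a$ of $(1,u)$ or of $(2,u)$ has $\dist(a,S)>1/\beta_0$}
\State Insert that site. While the top $h$ blocks have equal level, Merge them. Go to Line~\ref{ln:round}.
\EndIf
\State Record the restrictions to $S$ of the two cuts.
\State If some $u\in S$ has $\|u\|\le\beta_0/2$ and $\hat\psi(u)\le-3$, take it and go to Line~\ref{ln:q}. Otherwise \textbf{return} \emph{certified}.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:descent}
On a $k$-flat pair, Descent stops after $k^{3+o(1)}$ oracle calls. It uses $O(\log^3k)$ registers and keeps $O(k^2\log^2k)$ scalars between calls. Either it returns $u$ with $\|u\|\le\beta_0/2$ and $\psi(u)\le-1$, or it returns \emph{certified} and $\psi(v)>-10$ for all $\|v\|\le\beta_0$.
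\end{prop}

In the second case the cuts of the last round prove the inequality on the whole ball, although only their restrictions to $S$ were kept. They play the role of the normalized Wolfe certificate of~\cite{ZS,II}. Observe also that $S$ need not grow, since a merge may lose most of the directions it is given. Termination comes from the sizes of the blocks.

\subsection{Detailed proofs}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
\emph{Correctness.} Suppose the output is \emph{certified}, and let $\|v\|\le\beta_0$. Then $\hat\psi(P_Sv/2)>-3$. So there are two recorded cuts, one of each type, whose sum $\ip c\cdot-b$ satisfies $\ip c{P_Sv}>2b-6$. Both atoms are within $1/\beta_0$ of $S$, so $\|P_{S^\perp}c\|\le(4+b)/\beta_0$. Hence
\[
\psi(v)\ge\ip cv-b>(2b-6)-(4+b)-b=-10 .
\]

\emph{Length of a round.} Suppose that both $(1,u)$ and $(2,u)$ lie in cells visited earlier in the round. Then~\eqref{eq:flat} gives $\psi(u)\le\hat\psi(u)+2\le-1$, and the algorithm returns. A round therefore visits at most $k+1$ points and costs $O(k)$ passes.

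\emph{Number of rounds.} The blocks below a given block do not change while it exists. So all blocks are valid, by Proposition~\ref{prop:store}. Between rounds, the numbers of blocks at levels $0,\dots,J$ are the base-$h$ digits of the number of insertions. By Lemma~\ref{lem:design}, this number stays below $h^{J+1}$. There are thus at most $h^{J+1}$ rounds, and at most $h^{J-j}$ merges from level $j$. Since $q\le h/2$, the number of calls is
\[
O\Big(h^{J+1}\cdot hk^2+\sum_{j<J}h^{J-j}q^{j+1}hk^2\Big)=O(h^{J+2}k^2)=k^{3+o(1)},
\]
where the last step uses~\eqref{eq:asym}.

\emph{Storage.} There are at most $h(J+1)$ blocks, each with at most $h$ vectors. This gives $O(\log^3k)$ registers. The Gram matrix, the recorded cuts, the site coefficients and the data of Merge take $O(h^2k^2)$ scalars.
\end{proof}

\section{The restarted method}\label{sec:restart}

We now return to~\eqref{eq:P}. Descent acts like a gradient step for a function with smoothness constant
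\[
\hat L=2L/\beta_0^2=k^{1+o(1)}L .
\]
We use it to minimize the proximal functions $F_y=\phi+\frac{\hat L}2\|\cdot-y\|^2$. Given $x$, $y$ and $\Gamma>0$, put $\delta=\Gamma/100$ and $\rho=\sqrt{\delta/(2L)}$, and define
\begin{equation}\label{eq:pair}
\psi_1(u)=\frac{f(x+\rho u)-f(x)+\hat L\ip{x-y}{\rho u}}\delta,\qquad
\psi_2(u)=\frac{\gamma[\G(x+\rho u)]_+-\gamma[\G(x)]_+}\delta .
\end{equation}
Run Descent on this pair. Let $\mathrm{Step}(x,y,\Gamma)$ be $x+\rho u$ if Descent returns $u$, and $x$ if it returns \emph{certified}.

\begin{lem}\label{lem:step}
If $F_y(x)-\min F_y\le\Gamma$, then $F_y(\mathrm{Step}(x,y,\Gamma))-\min F_y\le\frac{119}{120}\Gamma$.
\end{lem}

\begin{algorithm}[ht]
\caption{Restarted Recall}\label{alg:outer}
\begin{algorithmic}[1]
\Require $k,L,\mu,\gamma$ and $\Delta_0\ge\phi(0)-f^*$
\State $\bar x\gets0$, $\Delta\gets\Delta_0$, $T\gets\lceil6(\hat L/\mu)^{1/2}\rceil$
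\Loop
\State $x_0\gets\bar x$, $z_0\gets\bar x$, $\eta\gets\Delta/(T+1)^4$
\For{$t=0,\dots,T-1$}
\State $\alpha_t\gets2/(t+2)$, $y_t\gets(1-\alpha_t)x_t+\alpha_tz_t$, $x\gets x_t$, $\Gamma\gets20\hat L\Delta/\mu$
\While{$\Gamma>\eta$}
\State $x\gets\mathrm{Step}(x,y_t,\Gamma)$, $\Gamma\gets\frac{119}{120}\Gamma$
\EndWhile
\State $x_{t+1}\gets x$, $z_{t+1}\gets z_t+(x_{t+1}-y_t)/\alpha_t$
\EndFor
\State $\bar x\gets x_T$, $\Delta\gets\Delta/2$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:pws} and~\ref{as:qg} hold. Algorithm~\ref{alg:outer} is a deterministic register method that uses $O(\log^3k)$ registers and keeps $O(k^2\log^2k)$ scalars between calls. For every $\varepsilon\in(0,\Delta_0)$, its iterate $\bar x$ is an $\varepsilon$-solution of~\eqref{eq:P} after at most
\[
k^{7/2+o(1)}\,\sqrt\kappa\,\log(2\kappa)\,\Big\lceil\log_2\frac{\Delta_0}\varepsilon\Big\rceil
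\]
oracle calls.
\end{thm}

Both proofs are in Subsection~\ref{sub:restart}. We add three comments.

First, the cost of halving the gap depends only on $k$ and $\kappa$. It does not involve the dimension, the size of the subgradients, or the angles between pieces. Neither the storage nor the algorithm depends on $\varepsilon$. By convexity and QG, one may take $\Delta_0=2\|\phi'(0)\|^2/\mu$.

Second, the inputs can be guessed when $\varepsilon$ is given. List the tuples $(k,L,\mu,\gamma)$ of powers of two. In sweep $s=1,2,\dots$, run the $i$-th tuple from the start for $\lfloor2^s/i^2\rfloor$ calls. Abandon a run if it exhausts the registers or meets an undefined step. Keep the point with least $f$ among those found with $\G\le\varepsilon$. If tuple $i^*$ is valid, its bound is multiplied by $O((i^*)^2)$. For the natural ordering, this factor is polylogarithmic in the parameters and their inverses.

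Third, the theorem does not cover everything in~\cite{II}. We need the oracle on all of $\R^n$, so a simple set $X$ must be written into $\G$. The constants in~\eqref{eq:par} are far too large for practice, and we do not analyze rounding errors. We also do not claim that the exponent $7/2$ is optimal. The next section shows that it cannot be less than $2$.

\subsection{Detailed proofs}\label{sub:restart}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The pair~\eqref{eq:pair} is $k$-flat. Indeed, adding a linear function does not affect the PWS inequality, and $\frac L2(2\rho)^2=\delta$. Since $\hat L\rho^2=\delta/\beta_0^2$,
\[
F_y(x+\rho u)-F_y(x)=\delta\big(\psi(u)+\tau^2/2\big),\qquad\tau=\|u\|/\beta_0 .
\]
If Descent returns $u$, the right side is at most $-7\delta/8\le-\Gamma/120$. If it returns \emph{certified}, convexity gives $\psi(u)\ge-10\max\{1,\tau\}$ for all $u$. The right side is then always at least $-50\delta$, so $F_y(x)-\min F_y\le\Gamma/2$.
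\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that each stage halves the bound on the gap. Suppose $\phi(x_0)-f^*\le\Delta$, and let $x^*$ be the point of $X^*$ nearest to $x_0$. Put $D_t=\phi(x_t)-f^*$ and
\[
\mathcal E_0=\tfrac{\hat L}2\|z_0-x^*\|^2,\qquad
\mathcal E_t=D_t/\alpha_{t-1}^2+\tfrac{\hat L}2\|z_t-x^*\|^2\quad(t\ge1).
\]
By QG, $\mathcal E_0\le\hat L\Delta/\mu$. We prove by induction that $\mathcal E_t\le\bar{\mathcal E}:=4\hat L\Delta/\mu$ for all $t\le T$.

Assume this up to some index $t<T$. Then $D_t\le\bar{\mathcal E}$. The identity $x_{s+1}=(1-\alpha_s)x_s+\alpha_sz_{s+1}$ shows that $x_t$ is a convex combination of $z_0,\dots,z_t$. Hence $\frac{\hat L}2\|x_t-y_t\|^2\le4\bar{\mathcal E}$. As $\min F_{y_t}\ge f^*$, the initial value $\Gamma=5\bar{\mathcal E}$ bounds the gap of $F_{y_t}$ at $x_t$. By Lemma~\ref{lem:step}, $F_{y_t}(x_{t+1})\le\min F_{y_t}+\eta$.

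Let $\theta=1/(T+1)$ and $\tilde x=(1-\alpha_t)x_t+\alpha_tx^*$. Applying strong convexity at $(1-\theta)x_{t+1}+\theta\tilde x$ gives
\[
F_{y_t}(x_{t+1})\le F_{y_t}(\tilde x)-\tfrac{(1-\theta)\hat L}2\|\tilde x-x_{t+1}\|^2+\eta/\theta .
\]
Now $\tilde x-y_t=\alpha_t(x^*-z_t)$ and $\tilde x-x_{t+1}=\alpha_t(x^*-z_{t+1})$. With the convexity of $\phi$, we obtain
\[
D_{t+1}\le(1-\alpha_t)D_t+\tfrac{\hat L\alpha_t^2}2\Big(\|z_t-x^*\|^2-(1-\theta)\|z_{t+1}-x^*\|^2\Big)+\eta/\theta .
\]
Divide by $\alpha_t^2$. We have $\alpha_0=1$, and $(1-\alpha_t)/\alpha_t^2\le1/\alpha_{t-1}^2$ for $t\ge1$. Therefore
\[
(1-\theta)\mathcal E_{t+1}\le\mathcal E_t+\frac{\Delta}{4(T+1)} .
\]
Iterating, with $(1-\theta)^{-T}\le e$ and $\hat L\ge\mu$, gives $\mathcal E_{t+1}\le e(\hat L/\mu+\frac14)\Delta\le\bar{\mathcal E}$. This closes the induction. Consequently $D_T\le4\bar{\mathcal E}/(T+1)^2\le\Delta/2$.

A stage has $T=k^{1/2+o(1)}\sqrt\kappa$ iterations. Each runs Descent $O(\log(2\hat L/\mu))\le k^{o(1)}\log(2\kappa)$ times, at $k^{3+o(1)}$ calls per run. After $\lceil\log_2(\Delta_0/\varepsilon)\rceil$ stages we have $\phi(\bar x)-f^*\le\varepsilon$. Outside Descent, only $O(1)$ registers and scalars are needed.
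\end{proof}

\section{The exact price of a small bundle}\label{sec:trade}

We turn to the problem of projecting onto a nonempty polyhedron:
\begin{equation}\label{eq:proj}
\min_x\ \tfrac12\|x\|^2\quad\text{subject to}\quad\G(x)=\max_{i\le k}\big(b_i+\ip{a_i}x\big)\le0,
\end{equation}
where the constant terms $b_i$ are distinct. In this section $k$ is the number of constraints. The oracle returns the value and the normal of a maximal constraint. The problem has $\kappa=1$, and a method with a full bundle solves it in at most $k+1$ calls.

\begin{thm}\label{thm:trade}
There are absolute constants $B_0$ and $c>0$ such that the following hold for all $B>B_0$ and all $k$.
\begin{enumerate}
\item[(a)] A deterministic $B$-register method solves every instance of~\eqref{eq:proj} exactly in $O(k+[k-B]_+^2)$ oracle calls.
\item[(b)] For every $B$-register method, possibly randomized, there is an instance of~\eqref{eq:proj} in $\R^k$ with $\G(0)\le1$ and $\|\lambda^*\|_1\le2k$ that has the following property. With probability at least $\frac12$, no point computed within $c(k+[k-B]_+^2)$ calls satisfies $\G(x)\le\frac14$.
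\end{enumerate}
\end{thm}

We make two remarks. First, the method in (a) recalls all discarded information from a single ray. The margins by which constraints are visible on that ray may be arbitrarily small, so curvature can destroy them. This is why Theorem~\ref{thm:main} needs the blocks of Section~\ref{sec:store}.

Second, the instance in (b) allows $\gamma=\Delta_0=4k$ and $\varepsilon=\frac14$. So no method with polylogarithmically many registers can lower the exponent of $k$ in Theorem~\ref{thm:main} below $2$. The lower bound is specific to Definition~\ref{def:reg}. It does not apply to methods that compress vectors through their coordinates, for example by keeping only the restrictions of cuts to a random subspace.

\subsection{Detailed proofs}

\begin{proof}[Proof of Theorem~\ref{thm:trade}(a)]
The method keeps a set of \emph{registered} constraints. It repeatedly queries the point of least norm that satisfies them, starting from $0$. It stops if that point is feasible, and otherwise it receives an unregistered constraint. A constraint is recognized by its constant term.

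We reserve $B_0$ working registers. The first $B-B_0$ constraints received are registered and stored explicitly, at one call each. If the method has not stopped, at most $k'=[k-B+B_0]_+$ constraints remain unregistered. We show how to register at least one more per iteration with $O(k'+1)$ calls. This proves (a).

The method keeps one vector $z$ and a list of at most $k'+1$ positive scalars, called \emph{anchors}, with two properties.
\begin{enumerate}
\item[(I1)] For each anchor $t$, exactly one constraint is maximal at $tz$, and it is registered.
\item[(I2)] The explicit normals and the normals at the anchors span a space $S$ that contains all registered normals. Their coordinates and inner products are known.
\end{enumerate}
Initially $z=0$, and the only anchor is $1$. Property (I1) holds because the $b_i$ are distinct and the first query was at $0$. A pass costs at most $k'+1$ calls. The next trial point lies in $S$, so one pass forms it.

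Let $a$ be the normal received at the trial point. If $a\in S$, register the constraint. Otherwise form $u=P_{S^\perp}a$ and consider the rays through $z+\alpha u$, for $\alpha\ge0$. The values of registered constraints on these rays do not depend on $\alpha$.

For a constraint whose normal has positive inner product with $u$, define its \emph{threshold} as the least $\alpha$ at which it ties with an anchor's constraint at that anchor. By (I1), the threshold is positive. It can be computed from inner products once the constraint is seen. Let $\alpha^*$ be the least threshold.

To find $\alpha^*$, start with $\alpha$ equal to the threshold of the constraint just received, and visit the anchors in turn. At anchor $t$, query $t(z+\alpha u)$. If the value exceeds that of the anchor's constraint, the returned constraint has a smaller threshold. Lower $\alpha$ to it and query this anchor again. Each decrease uses a different unregistered constraint, so the search takes at most $2k'+1$ calls. It ends with $\alpha=\alpha^*$, since a constraint with a smaller threshold would have forced a further decrease at some anchor.

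We now know a constraint $\ell^*$ that ties at $\alpha^*$ with the constraint $\ell^\circ$ of some anchor $t^\circ$. All other registered constraints are strictly smaller there. The affine function $t\mapsto(\ell^*-\ell^\circ)(t(z+\alpha^*u))$ vanishes at $t^\circ$ and is nonzero at $0$. It is therefore positive on one side of $t^\circ$. By continuity, there are $\alpha\in(0,\alpha^*)$ and an interval $I\subset(0,\infty)$ such that $\ell^*$ strictly exceeds every registered constraint at $t(z+\alpha u)$, for all $t\in I$. Both can be computed from known scalars.

Replace $z$ by $z+\alpha u$. Since $\alpha<\alpha^*$, property (I1) is preserved. Query $tz$ for distinct $t\in I$ until some constraint is returned twice. Only unregistered constraints can be returned, so this takes at most $k'+1$ calls. The repeated constraint is the only maximal one at the midpoint of its two points. Indeed, any other constraint that tied there would agree with it on the whole line, and hence at $0$. Make this midpoint an anchor, register the constraint, and update the inner products in one pass.
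\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}(b)]
First suppose $k-B\ge6$. Put $N=\lfloor(k-B)/2\rfloor$ and $d=k-1-N$, so that $d-B\ge N-1$. Write $x=(\xi,\zeta)\in\R^d\times\R^N$; the remaining coordinate is unused. The instance has $d+1$ \emph{wall} constraints and $N$ \emph{chain} constraints:
\[
M\xi_i-i\quad(i\le d),\qquad -M\sum_i\xi_i-(d+1),\qquad
c_j(x)=1-\frac j{2N}-\zeta_j-\ip{\theta_j}\xi\quad(j\le N).
\]
Here the $\theta_j$ are independent and uniform on the unit sphere of $\R^d$, and $M$ is large. Ties are broken by a fixed order. The constant terms are distinct and $\G(0)\le1$. All constraints are at most $-1$ at the point with $\xi=0$ and $\zeta=(2,\dots,2)$. Slater's bound therefore gives $\|\lambda^*\|_1\le2N$. The oracle for $f$ returns the query point and adds nothing to the span of the registers.

The walls give $\G(x)\ge M\|\xi\|/d^{3/2}-(d+1)$. Hence
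\begin{equation}\label{eq:wall}
\G(x)\le1+\|\xi\|\quad\Longrightarrow\quad\|\xi\|\le\omega:=\frac{d+2}{Md^{-3/2}-1}.
\end{equation}
We take $M$ so large that $0<\omega\le1/(16N)$.

\emph{The chain appears in order.} Suppose the chain constraints returned so far are $c_1,\dots,c_j$. Then all registers have $\zeta_l=0$ for $l>j$. If $c_l$ with $l>j$ is returned at $x$, then~\eqref{eq:wall} applies. Comparing $c_l$ with $c_{j+1}$ gives $(l-j-1)/(2N)\le2\omega$, so $l=j+1$. If $j\ge1$, comparing $c_{j+1}$ with $c_j$ gives
\begin{equation}\label{eq:next}
\zeta_j\ge\frac1{2N}-2\omega\ge\frac1{4N},\qquad\|\xi\|\le\omega .
\end{equation}
Moreover, no register has $\G(x)\le\frac14$ before $c_N$ is returned. Such a point would have $\zeta_N=0$ and $\|\xi\|\le\omega$, and thus $c_N(x)\ge\frac12-\omega>\frac14$.

\emph{Each link is expensive.} Let $\tau_j$ be the call that first returns $c_j$. Let $\mathcal R$ be the span of the registers just before that call is answered. Suppose that $\tau_j\le k^2$ and $\tau_{j+1}-\tau_j\le d-B$. The point queried at time $\tau_{j+1}$ then has the form
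\[
x=\zeta_j(\theta_j,e_j)+r,\qquad r\in\mathcal R+\Span\mathcal T,
\]
where $\mathcal T$ consists of fewer than $d-B$ normals of walls and of $c_1,\dots,c_{j-1}$. The coefficient is $\zeta_j$ because $r$ has no component along that coordinate. Let $\Xi$ be the projection of $\mathcal R+\Span\mathcal T$ onto $\R^d$. It is a proper subspace, since $\dim\mathcal R\le B$. By~\eqref{eq:next}, $\dist(\theta_j,\Xi)\le4N\omega$.

Until call $\tau_j$ is answered, the run agrees with the run on the instance from which $c_j,\dots,c_N$ are deleted. That run does not depend on $\theta_j$. Condition on the method's random bits and on $\theta_1,\dots,\theta_{j-1}$. Then $\Xi$ belongs to a fixed family of at most $k^22^k$ proper subspaces, indexed by the time $\tau_j$ and the set $\mathcal T$. By rotation invariance, the probability that $\theta_j$ lies within $4N\omega$ of a given proper subspace tends to zero with $\omega$, uniformly in the subspace. So for $M$ large enough in terms of $k$, the supposed event has probability at most $1/(2k)$.

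Take a union bound over $j<N$. With probability at least $\frac12$,
\[
\tau_N\ge\min\{k^2,(N-1)(d-B)\}\ge(N-1)^2=\Omega\big((k-B)^2\big).
\]
By averaging, some fixed choice of the $\theta_j$ has the same property.

Finally, for any $k$ and $B$, take $N=k$ chain constraints with no walls and no variable $\xi$. The ordering argument shows that $k$ calls are needed. Using whichever of the two instances gives the larger bound proves (b).
\end{proof}

\end{document}
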